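\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bx}{\mathbf x}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{\bf Boundary observability for waves with rough internal dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacob and Zwart asked whether internal dissipation can destroy the exact boundary observability of a port-Hamiltonian system on an interval. We study this question for the Dirichlet wave equation on a smooth compact manifold of dimension $d\ge2$, with bounded time-independent damping and under the geometric control condition. For $d=2$ we prove exact observability in finite time for every bounded measurable damping, although the constant need not be uniform on bounded sets of dampings. For $d\ge3$ we prove it for bounded dampings which are continuous at the boundary and lie in $W^{\alpha,p}$ with $\alpha p>(d-2)/2$. This threshold cannot be lowered. On the Euclidean ball, observed on its whole boundary except three small caps, we construct a positive bounded damping, constant near the boundary and in $W^{\alpha,p}$ for all $\alpha p<(d-2)/2$, for which even the Hautus test fails. On a suitable flat manifold the same happens when the entire boundary is observed.
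\end{abstract}

\section{Introduction}

The subject of this paper is the observed wave equation
\begin{equation}\label{wave}
\begin{aligned}
 w_{tt}-\Delta w+b\,w_t+V\cdot\nabla w+q\,w&=0 &&\text{in } M,\\
 w&=0 &&\text{on }\partial M,\\
 y&=\partial_n w|_\Gamma ,
\end{aligned}
\end{equation}
where $M$ has dimension $d\ge 2$, the set $\Gamma\subset\partial M$ is open, and $b,V,q$ are bounded and independent of time. The precise setting is given in Section \ref{backg}.

This is the basic port-Hamiltonian system in several space variables, see \cite{KZ15}. For $q=0$ the state $(w_t,\nabla w)$ evolves under
\[
 \begin{bmatrix}0&\operatorname{div}\\ \nabla&0\end{bmatrix}+G_0,\qquad G_0=-\begin{bmatrix}b&V\\0&0\end{bmatrix}.
\]
The metric plays the part of the Hamiltonian density, and the port variables are $w_t$ and $\partial_nw$. If $\Gamma=\partial M$, every port variable is either set to zero or measured.

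For first order systems on an interval, Jacob and Kaiser \cite{JK19} proved, in dual form, exact observability from full boundary measurements in the absence of internal dissipation. Jacob and Zwart \cite{JZ21} admitted an arbitrary constant $G_0$, obtained the Hautus test under stability assumptions, and conjectured that exact observability always persists. For a string with smooth density any bounded damping is harmless, since space and time can be interchanged in the energy estimate, cf.\ \cite{CZ95}. This argument is not available for $d\ge2$.

Two methods are known there. Bardos, Lebeau and Rauch \cite{BLR92} need only the geometric control condition, but regular first order coefficients. A bounded potential $q$ is a compact perturbation and may be added, see \cite{LL16} for quantitative results, whereas $b$ and $V$ are not compact perturbations. Carleman estimates admit bounded coefficients \cite{Zha00}, but require a convexity hypothesis such as the multiplier condition, which is stronger than geometric control \cite{Mil02}. For \emph{time-dependent} potentials, counterexamples under geometric control were found recently \cite{LLZ26,Inv26}. Rough damping is also studied in \cite{BG20}, where the damping itself is the observation.

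We determine, up to the endpoint, how much interior regularity a bounded time-independent damping needs for geometric control to suffice. For $d=2$ it needs none. For $d\ge3$, among dampings continuous at the boundary, the threshold in the scale $W^{\alpha,p}$ is $\alpha p=(d-2)/2$. In particular, for spatially varying dissipation the analogue of the conjecture in \cite{JZ21} holds for \eqref{wave} under geometric control if $d=2$, and fails if $d\ge3$.

The mechanism is the following. A damping which oscillates at the wavelength is a grating, and it can change the direction of a wave. Reversal of direction does no harm, just as on an interval. Other deflections can trap a wave on a branching network that contains no ray. A fixed damping can produce them at arbitrarily high frequencies only on sets of small measure, and bilinear restriction estimates show how small these sets can be. At wavelength $h$ the extremal ones are two-dimensional sheets of thickness $h^{1/2}$.

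\section{Background on exact observability}\label{backg}

Throughout, $M$ is a smooth compact connected Riemannian manifold of dimension $d\ge2$ with smooth boundary, interior $M^\circ$ and inward unit normal $n$. The set $\Gamma\subset\partial M$ is open and nonempty. The functions $b,q$ and the vector field $V$ are complex, measurable and bounded. By $\|\cdot\|$ we denote $L^2$-norms. On $X=H^1_0(M)\times L^2(M)$, with $\|(w,v)\|_X^2=\|\nabla w\|^2+\|v\|^2$, we put
\[
 A(w,v)=(v,\Delta w-bv-V\cdot\nabla w-qw),\qquad C(w,v)=\partial_nw|_\Gamma ,
\]
with $\mathbf D(A)=(H^2\cap H_0^1)\times H^1_0$. As a bounded perturbation of a skew-adjoint operator, $A$ generates a $C_0$-group $T(t)$. There is a $\kappa\ge0$ such that the energy $E(t)=\|T(t)\bx\|_X^2$ satisfies $|E'|\le2\kappa E$ for all $\bx\in\mathbf D(A)$. If a source $F$ is added to \eqref{wave}, the trace estimate of \cite{LLT86} gives
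\begin{equation}\label{hidden}
 \int_0^{t_0}\|y(t)\|^2dt\le c\big(E(0)+\|F\|_{L^1(0,t_0;L^2)}^2\big),
\end{equation}
where $c$ depends only on $M$, $t_0$ and bounds for $b,V,q$. In particular $C$ is admissible.

\begin{definition}
System \eqref{wave} is \emph{exactly observable in finite time} if for some $t_0,c_0>0$
\begin{equation}\label{obs}
 \int_0^{t_0}\|CT(t)\bx\|^2dt\ge c_0\|\bx\|_X^2,\qquad \bx\in\mathbf D(A).
\end{equation}
\end{definition}

For exponentially stable systems, \eqref{obs} implies the Hautus test of Russell and Weiss \cite{RW94}: for some $c>0$,
\begin{equation}\tag{HT}
 \|(s-A)\bx\|_X^2+|\mathrm{Re}\,s|\,\|C\bx\|^2\ge c\,|\mathrm{Re}\,s|^2\|\bx\|_X^2,\qquad \mathrm{Re}\,s<0,\ \bx\in\mathbf D(A).
\end{equation}
We use a test of the same kind for the pencil
\[
 Q(s)=s^2+sb+V\cdot\nabla+q-\Delta .
\]

\begin{proposition}\label{hautus}
Suppose that there is a $K>0$ with
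\begin{equation}\label{H}
 \|\nabla u\|+|s|\|u\|\le K\big(\|Q(s)u\|+\|\partial_nu\|_{L^2(\Gamma)}\big)
\end{equation}
for all $u\in H^2\cap H^1_0$ and $|\mathrm{Re}\,s|\le\kappa$. Then \eqref{wave} is exactly observable in finite time.
\end{proposition}

\begin{proof}
We adapt the cut-off argument for conservative systems \cite{BZ04,Mil05}, choosing the time window according to the solution. Let $w\neq0$ be a classical solution on $\R$ and $L\ge1$. Let $t_*$ maximize $\log E(t)-t^2/L^2$, and put $m=t_*/L^2$. Then $2m=E'(t_*)/E(t_*)$, so $|m|\le\kappa$. Moreover $E(0)\le E(t_*)$ and
\begin{equation}\label{window}
 e^{-4\kappa|t-t_*|}E(t_*)\le e^{-2m(t-t_*)}E(t)\le e^{(t-t_*)^2/L^2}E(t_*).
\end{equation}
Let $\chi(t)=\chi_0((t-t_*)/L)$, where $\chi_0\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. The function $U=e^{-m(t-t_*)}\chi w$ satisfies
\[
 Q(\partial_t+m)U=e^{-m(t-t_*)}\big(2\chi'w_t+(\chi''+b\chi')w\big).
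\]
We apply \eqref{H} on the line $\mathrm{Re}\,s=m$ to the Fourier transform of $U$. Plancherel's theorem and \eqref{window} give, with $c$ independent of $L$ and $w$,
\[
 2e^{-4\kappa}E(t_*)\le \frac cL E(t_*)+ce^{4\kappa L}\int_{|t-t_*|\le2L}\|y\|^2dt .
\]
Fix $L$ so large that the first term on the right is absorbed. With $t_1=\kappa L^2+2L$ we obtain $E(0)\le c'\int_{-t_1}^{t_1}\|y\|^2dt$. Since $E(-t_1)\le e^{2\kappa t_1}E(0)$, a shift in time gives \eqref{obs}.
\end{proof}

Next we state the geometric hypothesis.

\begin{definition}
A \emph{ray} is a Lipschitz curve $\gamma:(0,\infty)\to M$ of unit speed whose velocity has locally bounded variation and satisfies $D_t\dot\gamma=n(\gamma)\lambda$, where $\lambda\ge0$ is a measure carried by $\gamma^{-1}(\partial M)$. The \emph{geometric control condition} (GCC) holds if $\lambda(\gamma^{-1}(\Gamma))>0$ for every ray.
\end{definition}

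Every ray is a generalized geodesic in the usual sense \cite[Section 24.3]{Hor85}. Indeed, in normal coordinates the tangential velocity is Lipschitz, and the distance $\rho$ to the boundary satisfies $\ddot\rho=\lambda+F$ and $(\dot\rho^2)'=2F\dot\rho$ with $F$ Lipschitz. Transversal contacts are therefore specular reflections. Consider a tangential contact at time $t_1$. If $F(t_1)>0$, it is isolated and $\lambda=0$ nearby. If $F(t_1)<0$, Gronwall's lemma for $\dot\rho^2-2F\rho$ shows that the ray glides. If $F(t_1)=0$, then $\dot\rho=o(t-t_1)$.

A ray with $\lambda(\gamma^{-1}(\Gamma))=0$ is an ordinary geodesic near each contact with $\Gamma$. So the condition of \cite{BLR92}, that every generalized geodesic meets $\Gamma$ at a non-diffractive point, implies (GCC).

\section{Problem statement and main results}\label{main}

Given $(M,\Gamma)$ with (GCC), we ask which bounded coefficients preserve exact observability. The first theorem gives the positive part of the answer.

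\begin{theorem}\label{thm1}
Assume (GCC), and let $b,V,q$ be bounded and measurable. Suppose that either
\begin{enumerate}
\item[(a)] $d=2$, or
\item[(b)] $d\ge3$, and $b,V$ are continuous at every point of $\partial M$ and belong to $W^{\alpha,p}_{\rm loc}(M^\circ)$ for some $\alpha>0$ and $1\le p<\infty$ with $\alpha p>(d-2)/2$.
\end{enumerate}
Then \eqref{wave} is exactly observable in finite time.
\end{theorem}

For $d=3$ the interior condition holds, for instance, for coefficients of bounded variation and for those in $H^\alpha$ with $\alpha>1/4$. The limits of the theorem can be seen in two flat geometries. We write $x=(x',z)\in\R^2\times\R^{d-2}$ and identify $\R^2$ with $\{z=0\}$.

\begin{example}\label{ball}
Let $M$ be the closed unit ball of $\R^d$. Let $\theta_1,\theta_2,\theta_3\in\R^2$ be unit vectors forming an acute triangle which is not equilateral. Let $\Gamma$ be the sphere without three closed caps centered at the $\theta_j$, so small that (GCC) holds.

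All sufficiently small caps have this property. The contact points of a ray form a great circle or a forward orbit of a rotation of a great circle, and every contact time lies in $\supp\lambda$. Suppose such sets fit into arbitrarily small caps. The rotation angles then stay away from zero, so in the limit $\{\theta_1,\theta_2,\theta_3\}$ contains an antipodal pair or an equilateral triangle. Both are excluded.
\end{example}

\begin{example}\label{honey}
Let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero, and let $\Lambda$ be the lattice generated by their differences. The segments $[0,e_j]$ form a graph with two vertices in $\R^2/\Lambda$, whose lift is the honeycomb. Let $M$ be a smooth compact connected neighborhood of this graph in $(\R^2/\Lambda)\times\R^{d-2}$, so thin that it contains no straight segment of length two. Then (GCC) holds for $\Gamma=\partial M$. For $d=3$ one may take a handlebody, so that $M$ is a domain of $\R^3$ with a smooth metric.
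\end{example}

In both examples the undamped system is exactly observable by Theorem \ref{thm1}.

\begin{theorem}\label{thm2}
Let $(M,\Gamma)$ be as in Example \ref{ball} or \ref{honey}, and let $V=0$, $q=0$.
\begin{enumerate}
\item[(a)] Let $d\ge3$. There is a bounded damping $b\ge1$, constant near $\partial M$, smooth outside $\{z=0\}$, and in $W^{\alpha,p}(M)$ for all $\alpha>0$ and $1\le p<\infty$ with $\alpha p<(d-2)/2$, for which the exponentially stable system \eqref{wave} violates (HT) and is not exactly observable in finite time.
\item[(b)] Let $d=2$. There is a uniformly bounded sequence of smooth dampings $b_k\ge1$ such that, for every $t_0$, the best constant $c_0$ in \eqref{obs} tends to zero as $k\to\infty$.
\end{enumerate}
\end{theorem}

By part (b), Theorem \ref{thm1}(a) is out of reach of any method that uses $b$ only through $\|b\|_\infty$, such as absorption into a Carleman estimate. We prove the two theorems in Sections \ref{proof1} and \ref{proof2}.

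\section{Proof of Theorem \ref{thm1}}\label{proof1}

By Proposition \ref{hautus} it suffices to prove \eqref{H}. Suppose that it fails. Then there are $s_k$ with $|\mathrm{Re}\,s_k|\le\kappa$ and $u_k\in H^2\cap H^1_0$ such that
\[
 \|\nabla u_k\|+|s_k|\|u_k\|=1,\qquad \|Q(s_k)u_k\|+\|\partial_nu_k\|_{L^2(\Gamma)}\to0 .
\]
We pass to subsequences freely. If $s_k\to s$, then $u_k$ is bounded in $H^2$, and a weak limit $u\ne0$ satisfies $Q(s)u=0$ with zero Cauchy data on $\Gamma$. Its extension by zero across $\Gamma$ vanishes on an open set and satisfies $|\Delta u|\le c(|u|+|\nabla u|)$. This contradicts unique continuation \cite[Theorem 17.2.6]{Hor85}.

So we may assume that $h=1/|\mathrm{Im}\,s_k|\to0$, that $\mathrm{Im}\,s_k$ has fixed sign, and that $\mathrm{Re}\,s_k\to r_0$. Pairing $Q(s_k)u_k$ with $u_k$ shows that $\|h\nabla u_k\|/\|u_k\|\to1$. We drop the index and normalize $\|u\|=1$. With $P=-h^2\Delta-1$ we have $Pu=hf$, where $f=\mp i(2r_0+b)u-V\cdot h\nabla u+o(1)$. Thus
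\begin{equation}\label{quasi}
 Pu=hf,\qquad f=\sum_l\beta_lL_lu+o_{L^2}(1),\qquad \|h\partial_nu\|_{L^2(\Gamma)}\to0 .
\end{equation}
The sum is finite, each $L_l$ is the identity or $h$ times a smooth vector field, and the scalar functions $\beta_l$ are independent of $h$ and as regular as $b,V$. By elliptic regularity $h^2\nabla^2u$ is bounded in $L^2(M)$.

Embed $M$ in a closed Riemannian manifold $\widetilde M$, extend $u$ and $f$ by zero, and identify vectors with covectors. We use the semiclassical quantization $\Op$ of \cite{Zwo12}. Put
\[
 S=\{(x,\xi):x\in M,\ |\xi|=1\},\qquad \Sigma=\{(x,\xi):x\in\partial M\setminus\Gamma,\ |\xi|\le1\}.
\]
Let $Z$ be the geodesic vector field, and let $N=n\cdot\partial_\xi$ over $\partial M$. The first lemma is a form of the boundary transport equation for semiclassical measures, see \cite{GL93,BDL24}.

\begin{lemma}\label{transport}
There are a probability measure $\mu$ on $S$, a complex measure $\mu^f\ll\mu$ and a finite measure $\sigma\ge0$ on $\Sigma$ such that
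\[
 \langle\Op(a)u,u\rangle\to\int a\,d\mu,\qquad \langle\Op(a)u,f\rangle\to\int a\,d\mu^f,\qquad a\in C_c^\infty(T^*\widetilde M).
\]
With $\nu=-\mathrm{Im}\,\mu^f$, every real $a\in C^1(T^*\widetilde M)$ satisfies
\begin{equation}\label{T}
 \int Za\,d\mu+\int Na\,d\sigma=\int a\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
The limits exist along a subsequence, and $|\int a\,d\mu^f|\le c\|a\|_{L^2(\mu)}$. The extensions of $u$ and $h\nabla u$ are bounded in the semiclassical space $H_h^{1/4}(\widetilde M)$, so neither loses mass at $\xi=\infty$.

Let $(\rho,y)$ be normal coordinates with dual variables $(\xi_\rho,\eta)$, and let $u_\partial=h\partial_nu|_{\partial M}$. Let $B=B_0+B_1hD_\rho$, where the $B_i$ are tangential operators with real symbols $a_i(\rho,y,\eta)$ supported in a collar. Green's formula on $M$ gives
\begin{equation}\label{green}
 \frac ih\langle[P,B]u,u\rangle+\langle B_1u_\partial,u_\partial\rangle_{\partial M}=i\langle Bu,f\rangle-i\langle f,B^*u\rangle .
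\end{equation}
The choice $B=\chi(\rho)hD_\rho$ with $\chi(0)=1$ shows that $u_\partial$ is bounded in $L^2(\partial M)$. Hence, on $\widetilde M$, $Pu=hf-hu_\partial\delta_{\partial M}$ tends to zero in $H_h^{-1}$, and $\mu$ is carried by $S$.

Let $\sigma_0$ be a semiclassical measure of $u_\partial$. It vanishes over $\Gamma$. Take $a_i\in C_c^\infty$ and $a=a_0+a_1\xi_\rho$. After one integration by parts, the commutator term in \eqref{green} is quadratic in $(u,h\nabla u)$. We may therefore insert a frequency cut-off and pass to the limit, which gives
\[
 2\int Za\,d\mu+\int a_1\,d\sigma_0=2\int a\,d\nu .
\]
Symbols supported in $|\eta|>1$ show that $\sigma_0$ is carried by $|\eta|\le1$. Let $\sigma$ be the image of $\frac14\sigma_0\otimes d\tau$, $\tau\in[-1,1]$, under the map setting $\xi_\rho=\tau(1-|\eta|^2)^{1/2}$. Then \eqref{T} holds for $a=a_0+a_1\xi_\rho$. For smooth multiples of $|\xi|^2-1$ all three terms of \eqref{T} vanish, the second one by integration in $\tau$. By division, \eqref{T} holds for all $a$ that are polynomial in $\xi$ and supported over the collar. Over $M^\circ$ it is the usual commutator identity. Approximation in $C^1(\{|\xi|\le1\})$ completes the proof.
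\end{proof}

To control $\nu$ we need a known bilinear estimate. Write $x=(\tau,y)\in\R\times\R^{d-1}$. For $j=1,2$ let $\lambda_j(x,\eta)$ be smooth and real, let $\partial_\tau\varphi_j=\lambda_j(x,\partial_y\varphi_j)$ with $\varphi_j(0,y,\eta)=y\cdot\eta$, and put
\[
 I_jg(x)=h^{-(d-1)/2}\int e^{i\varphi_j(x,\eta)/h}c_j(x,\eta)g(\eta)\,d\eta .
\]
Assume that both Hessians $\partial_\eta^2\lambda_j(0,\eta_j)$ are definite, that $\partial_\eta\lambda_1(0,\eta_1)\ne\partial_\eta\lambda_2(0,\eta_2)$, and that the smooth amplitudes $c_j$ are supported close enough to $(0,\eta_j)$. Then for every $\eps>0$
\begin{equation}\label{lee}
 \|I_1g_1\,I_2g_2\|_{L^{(d+2)/d}}\le c_\eps h^{-\frac{d-2}{d+2}-\eps}\|g_1\|\|g_2\| .
\end{equation}
For $d\ge3$ this is a case of Lee's variable coefficient version \cite[Theorem 1.1]{Lee06} of Tao's bilinear restriction theorem \cite{Tao03}. For $d=2$ it holds with $\eps=0$ by H\"ormander's $L^2$ theorem \cite{Hor73}, because $\varphi_1(x,\eta)+\varphi_2(x,\eta')$ has a nondegenerate mixed Hessian in $x$ and $(\eta,\eta')$.

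\begin{lemma}\label{orth}
Let $x_0\in M^\circ$ and $(x_0,\xi_1),(x_0,\xi_2)\in S$ with $\xi_1\ne\pm\xi_2$. There are neighborhoods $O_j$ of $(x_0,\xi_j)$ such that, for all $a_j\in C_c^\infty(O_j)$ and all $l$,
\[
 \langle\Op(a_1)u,\beta_l\Op(a_2)u\rangle\to0 .
\]
\end{lemma}

\begin{proof}
Put $u_j=\Op(a_j)u$. Up to $O(h^\infty)$ it is supported near $x_0$. We reduce to an evolution equation as in \cite{KTZ07}. Choose coordinates $(\tau,y)$ centered at $x_0$ with $\partial_{\xi_\tau}|\xi|^2\ne0$ at both points. Near $(x_0,\xi_j)$, the symbol $|\xi|^2-1$ is a nonvanishing multiple of $\xi_\tau-\lambda_j(x,\eta)$, with $\lambda_j\in C_c^\infty$ real. The graphs of $\lambda_j(0,\cdot)$ near $\xi_j$ are pieces of one ellipsoid, whose normals at $\xi_1$ and $\xi_2$ are not parallel. So the hypotheses of \eqref{lee} hold.

By \eqref{quasi}, $(hD_\tau-\lambda_j^w(x,hD_y))u_j=hf_j$, where $f_j$ is bounded in $L^2$ and microlocalized in $O_j$. If $U_j(\tau)$ is the unitary propagator starting at $\tau=0$, then
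\[
 u_j(\tau)=i\int_{-\infty}^\tau U_j(\tau)U_j(\tau')^{-1}f_j(\tau')\,d\tau' .
\]
For small $O_j$ the functions $U_j(\tau')^{-1}f_j(\tau')$ are microlocalized near $(0,\eta_j)$. Let $g_{j,\tau'}$ be their unitary semiclassical Fourier transforms. The short time parametrix \cite[Chapter 10]{Zwo12} gives, near $x_0$,
\[
 |u_j(x)|\le\int|I_jg_{j,\tau'}(x)|\,d\tau'+O(h^\infty),\qquad \int\|g_{j,\tau'}\|\,d\tau'=O(1).
\]
We apply Minkowski's inequality and \eqref{lee}, and interpolate with $\|u_1u_2\|_{L^1}=O(1)$. For $(d+2)/2\le r<\infty$ with conjugate exponent $r'$ this gives
\begin{equation}\label{prod}
 \|u_1u_2\|_{L^{r'}}\le c_\eps h^{-\frac{d-2}{2r}-\eps},
\end{equation}
with $\eps=0$ if $d=2$.

Let $\beta$ be the product of $\overline{\beta_l}$, the volume density and a smooth cut-off equal to one on the supports of the $u_j$. Let $\psi\in C_c^\infty(\R^d)$ equal one near zero and be supported in the coordinate ball of radius $|\xi_1-\xi_2|/2$. For small $O_j$, the Fourier transform of $u_1\overline{u_2}$ is negligible outside a small neighborhood of $\xi_1-\xi_2$ dilated by $1/h$. Hence $\int(\psi(hD)\beta)u_1\overline{u_2}\,dx\to0$.

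It remains to treat $\beta^h=\beta-\psi(hD)\beta$. In case (a) we have $\|\beta^h\|_{L^2}\to0$, and we use \eqref{prod} with $r=2$. In case (b) we have $\|\beta^h\|_\infty=O(1)$ and $\|\beta^h\|_{L^p}=O(h^\alpha)$. For $r=\max\{p,(d+2)/2\}$ this implies $\|\beta^h\|_{L^r}=O(h^{\alpha p/r})$, so
\[
 \int|\beta^hu_1u_2|\,dx\le c_\eps h^{\frac1r(\alpha p-\frac{d-2}2)-\eps}\to0
\]
if $\eps$ is small.
\end{proof}

Let $\iota(x,\xi)=(x,-\xi)$, $\tilde\mu=\mu+\iota_*\mu$ and $\tilde\sigma=\sigma+\iota_*\sigma$. The next lemma says that the coefficients exchange energy only between opposite directions.

\begin{lemma}\label{back}
There is a constant $K$ with $|\nu|\le K\tilde\mu$.
\end{lemma}

\begin{proof}
\emph{The interior.} Let $O\subset T^*M^\circ$ be open and $a\in C_c^\infty(O)$ with $|a|\le1$. Choose $\chi\in C_c^\infty(O\cup\iota O)$, $0\le\chi\le1$, equal to one near $\supp a\cup\iota\supp a$. Near the projection of $\supp a$ to $M$ we have $L_lu=\Op(\ell_l)u+o(1)$, where $\ell_l\in C_c^\infty(T^*M^\circ)$ is a truncation of the symbol of $L_l$.

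Points $(x,\xi_1)\in S\cap\supp a$ and $(x,\xi_2)\in S\cap\supp((1-\chi)\ell_l)$ satisfy $\xi_1\ne\pm\xi_2$, and such pairs form a compact set. Split both symbols by a fine partition of unity. Pieces supported off $S$, and pairs of pieces with disjoint projections, contribute nothing in the limit. Lemma \ref{orth} applies to all other pairs. Hence
\[
 \langle\Op(a)u,\beta_l\Op((1-\chi)\ell_l)u\rangle\to0 .
\]
By the Cauchy--Schwarz inequality, $|\int a\,d\mu^f|\le K\|a\|_{L^2(\mu)}\|\chi\|_{L^2(\mu)}\le K\tilde\mu(O)$, where $K$ depends only on bounds for the $\beta_l$ and for the symbols of the $L_l$ on $S$. Thus $|\nu|(O)\le K\tilde\mu(O)$, and outer regularity gives the claim over $M^\circ$.

\emph{The boundary in case (b).} Given $\eps>0$, choose smooth $\beta_l^0$, bounded independently of $\eps$, with $|\beta_l-\beta_l^0|\le\eps$ near $\partial M$. Their contribution to $\mu^f$ is $\mu$ times a uniformly bounded function. The remainder has total variation $O(\eps)$ over $\partial M$. So $|\nu|\le K\mu$ there.

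\emph{The boundary in case (a).} Insert $a=\rho\chi(\rho/\eps)\xi_\rho$ into \eqref{T}, where $\chi\in C_c^\infty$ and $\chi(0)=1$. Since $Na=0$ on $\Sigma$, dominated convergence gives $\int_{\{\rho=0\}}\xi_\rho^2\,d\mu=0$. So over $\partial M$ the measures $\mu$ and $\nu$ are carried by the set $G$ of unit vectors tangent to $\partial M$.

Let $\pi$ be the projection to the base. For smooth functions $\psi$ on $\widetilde M$, \eqref{quasi} gives $\limsup\|\psi f\|\le K\|\psi\|_{L^2(\mu)}$. Using the Cauchy--Schwarz inequality and shrinking the supports of $a$ and $\psi$, we obtain $|\nu|(D)\le K\mu(\pi^{-1}\pi D)$ for compact $D\subset G$. As $d=2$, each fiber of $G$ consists of two opposite vectors. Therefore $\mu(\pi^{-1}\pi D)=\mu(D\cup\iota D)\le\tilde\mu(D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Both $Z$ and $N$ change sign under $\iota$. Subtracting \eqref{T} for $a\circ\iota$ from \eqref{T} for $a$, and using Lemma \ref{back}, we find
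\begin{equation}\label{sym}
 \int Za\,d\tilde\mu+\int Na\,d\tilde\sigma\le2K\int a\,d\tilde\mu,\qquad 0\le a\in C^1 .
\end{equation}
Embed $T^*\widetilde M$ in a Euclidean space. The set $\mathcal K=\supp(\tilde\mu+\tilde\sigma)\subset S\cup\Sigma$ is compact and nonempty. For $\zeta\in\mathcal K$ let $\mathcal F(\zeta)$ be $\{Z(\zeta)\}$ on $S\setminus\Sigma$, $\{N(\zeta)\}$ on $\Sigma\setminus S$, and the segment joining these vectors on $S\cap\Sigma$. Then $\mathcal F$ is upper semicontinuous with nonempty compact convex values.

For such maps the weak invariance theorem \cite[Chapter 4, Section 2]{CLSW98} states the following. If for every $\zeta_0\in\mathcal K$ and every proximal normal $e$ to $\mathcal K$ at $\zeta_0$ some $v\in\mathcal F(\zeta_0)$ satisfies $e\cdot v\le0$, then $\zeta'\in\mathcal F(\zeta)$ has a solution $\zeta:[0,\infty)\to\mathcal K$.

Suppose that this hypothesis fails for some $\zeta_0$ and $e$. For large $c$ the function $\phi(\zeta)=e\cdot(\zeta-\zeta_0)-c|\zeta-\zeta_0|^2$ is negative on $\mathcal K\setminus\{\zeta_0\}$. Near $\zeta_0$ we have $Z\phi\ge c_1$ on $S$ and $N\phi\ge c_1$ on $\Sigma$, with $c_1>0$. For small $\eps$, \eqref{sym} with $a=(\phi+\eps)_+^2$ gives
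\[
 0<c_1\int(\phi+\eps)_+\,d(\tilde\mu+\tilde\sigma)\le K\eps\int(\phi+\eps)_+\,d\tilde\mu ,
\]
which is impossible.

So a solution $\zeta=(x,\xi)$ exists. It satisfies
\[
 x'=\vartheta\xi,\qquad D_\tau\xi=(1-\vartheta)n(x),
\]
where $\vartheta(\tau)\in[0,1]$ is measurable, $\vartheta=0$ where $|\xi|\neq1$, and $\vartheta=1$ where $x\notin\partial M\setminus\Gamma$. Put $t(\tau)=\int_0^\tau\vartheta$ and extend $n$ smoothly to $M$. The bounded function $\xi\cdot n(x)$ has derivative $1-\vartheta+O(\vartheta)$, so $t(\tau)\to\infty$. Hence $\gamma(t(\tau))=x(\tau)$ defines a ray, whose measure $\lambda$ is the image of $(1-\vartheta)\,d\tau$ under $t$. This measure vanishes on $\gamma^{-1}(\Gamma)$, contradicting (GCC). Thus \eqref{H} holds.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{proof2}

We superpose finitely many beams and let the damping convert one into another. The equations for the amplitudes are those of coupled wave theory for gratings \cite{Kog69}. Fitting a coefficient to a prescribed oscillating solution is a familiar device in non-uniqueness constructions, see \cite{AB95}. The thin sheets we use correspond to the standard sharpness example for bilinear restriction \cite{TVV98}.

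Because the damping is one real scalar function, the coupling matrix has to lie in the space $\mathcal S$ of real symmetric matrices whose diagonal entries are all equal. The first lemma shows that a beam can still be switched off wherever another one is present.

\begin{lemma}\label{alg}
Let $\cT_0,\dots,\cT_J$ be real differential operators with smooth coefficients on a manifold $Y$, possibly with boundary. Let $a_1,\dots,a_J$ be smooth and real, and let $Y_0$ be the set where they do not all vanish. Suppose that each $\cT_ja_j$ has compact support in $Y_0$. Then there are $a_0\in C_c^\infty(Y_0;\R)$ and $B\in C_c^\infty(Y_0;\mathcal S)$ with
\begin{equation}\label{cm}
 \cT_ja_j=\sum_kB_{jk}a_k\qquad\text{for all } j .
\end{equation}
\end{lemma}

\begin{proof}
Choose $a_0$ positive on the supports of $\cT_1a_1,\dots,\cT_Ja_J$, and so small that $|a_0|<\max_{j\ge1}|a_j|$ on $Y_0$. Put $a=(a_j)_{j\ge0}$ and $g=(\cT_ja_j)_{j\ge0}$. By a partition of unity it suffices to solve $Ba=g$ near each point of $Y_0$. If $B\mapsto Ba$ is onto at that point, we use a smooth local right inverse.

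Otherwise some vector $v\ne0$ satisfies $a\cdot v=0$ and $a_jv_k+a_kv_j=0$ for $j\ne k$. Then $v_k=0$ whenever $a_k=0$, and the remaining ratios $v_j/a_j$ are pairwise opposite. It follows that $a$ has exactly two nonzero entries $a_j,a_k$, and that $|a_j|=|a_k|$. By the choice of $a_0$ we have $j,k\ge1$ and $a_0=0$ at the point, so $g_1=\dots=g_J=0$ nearby. There we take
\[
 B_{0j}=\frac{g_0}{2a_j},\qquad B_{0k}=\frac{g_0}{2a_k},\qquad B_{jk}=-\frac{g_0a_0}{2a_ja_k},
\]
complete the matrix by symmetry, and set the other entries to zero.
\end{proof}

We now consider Example \ref{ball}. Fix a unit vector $\theta_0\in\R^2$ different from $\pm\theta_1,\pm\theta_2,\pm\theta_3$. We use the six phases
\[
 \varphi_j=-\theta_j\cdot x\quad(j=0,1,2,3),\qquad \varphi_\pm=\pm|x|,
\]
with transport operators $\cT_j=2\nabla\varphi_j\cdot\nabla+\Delta\varphi_j$. For $d=2$ the variable $z$ and all factors depending on it are omitted.

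\begin{lemma}\label{beams}
For small $\eps>0$ there are smooth real amplitudes $a_j$, $j\in\{0,1,2,3,+,-\}$, and a smooth $\mathcal S$-valued $B$ on $M\cap\{|z|\le3\eps\}$ which satisfy \eqref{cm} and have the following properties.
\begin{enumerate}
\item[(i)] Their derivatives of order $k\ge0$ are $O(\eps^{-k})$. The $a_j$ vanish for $|z|\ge2\eps$, and $B$ vanishes for $|x|\ge0.9$. The amplitudes and off-diagonal entries with an index $\pm$ vanish for $|x|\le0.2$.
\item[(ii)] Near $\partial M$ we have $a_0=\dots=a_3=0$ and $a_-=-a_+$, and $a_+$ vanishes near $\overline\Gamma$.
\item[(iii)] If $j\ne k$ and $B_{jk}a_l\not\equiv0$, then $j,k,l$ all belong to $\{0,1,2,3\}$, or to $\{+,-\}$, or to $\{0,i,+\}$ for some $i\in\{1,2,3\}$.
\item[(iv)] On a set of measure at least $c\eps^{d-2}$ we have $a_1\ge c>0$, while all other amplitudes vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty(\R)$ be even, positive on $(-1,1)$ and zero elsewhere. All cut-offs below are smooth.

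\emph{The junction.} Since the triangle is acute, $\sum_1^3c_j\theta_j=0$ with $c_j>0$. Let $W$ be the linear map with $W(c_j\theta_j)=e_j$, where the $e_j$ are as in Example \ref{honey}. Put $\ell_j=e_j\cdot Wx'$ and $r_j=e_j^\perp\cdot Wx'$, so that $r_j$ is constant along $\theta_j$. Define
\[
 a_j=\chi_0(\ell_j)\phi(r_j),\qquad j=1,2,3,
\]
where $\chi_0=0$ on $(-\infty,-\frac14]$ and $\chi_0=1$ on $[0,\infty)$. Then $\cT_ja_j$ is supported in $\{-\frac14\le\ell_j\le0,\ |r_j|\le1\}$. At each point of this set, one of the two other indices $k$ satisfies
\[
 \ell_k=\tfrac12\big(\sqrt3|r_j|-\ell_j\big)\ge0,\qquad |r_k|=\tfrac12\big||r_j|+\sqrt3\ell_j\big|\le\tfrac12,
\]
and so $a_k>0$. Lemma \ref{alg} on $Y=\R^2$ provides $a_0$ and $B$.

We replace $a_j(x')$, $r_j(x')$ and $B(x')$ by $a_j(x'/\delta)$, $r_j(x'/\delta)$ and $\delta^{-1}B(x'/\delta)$, and multiply the four amplitudes by $\phi(|z|/\eps)$. This preserves \eqref{cm}. The small number $\delta$ is fixed independently of $\eps$. Now $a_0$ and $B$ are supported in $|x'|<0.1$. Outside this set $a_1,a_2,a_3$ have disjoint supports, and $a_j$ is the part in $\{\theta_j\cdot x>0\}$ of
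\[
 \Phi_j(x)=\phi(r_j(x'))\,\phi(|z|/\eps).
\]

\emph{From plane to spherical beams.} Write $t_j=\theta_j\cdot x$, and for $t_j>0$ put
\[
 R_j(x)=|x|^{-(d-1)/2}\,\Phi_j\big(x/(2t_j)\big),
\]
extended by zero. Then $\cT_\pm R_j=0$ for $x\ne0$. The cross-section of $\supp R_j$ at $t_j$ is that of $\supp\Phi_j$ dilated by $2t_j$. For small $\delta$ and $\eps$, the three regions $\supp R_j\cup\supp a_j$ are disjoint in $|x'|\ge0.1$, meet the sphere only in the interior of the caps, and satisfy $|x|<0.8$ where $t_j\le0.75$.

We multiply $a_j$ by $\chi_1(t_j)$, where $\chi_1=1$ below $0.6$ and $\chi_1=0$ above $0.7$. We put $a_+=2\sum_j\chi_2(t_j)R_j$, where $\chi_2=0$ below $0.3$ and $\chi_2=1$ above $0.4$. The first cut-off acts where $2t_j>1$, so its error is compactly supported in $\{a_+>0\}$. The second acts where $2t_j<1$, so its error is compactly supported in $\{a_j>0\}$.

In the variables $(x',\hat z,\eps)$ with $\hat z=z/\eps$, the supports do not depend on $\eps$. The amplitudes are smooth up to $\eps=0$, and so is
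\[
 \cT_+=\big(|x'|^2+\eps^2|\hat z|^2\big)^{-1/2}\big(2x'\cdot\nabla_{x'}+2\hat z\cdot\nabla_{\hat z}+d-1\big).
\]
For each $j$ we apply Lemma \ref{alg} in these variables to the pair $a_j$, $2\chi_2(t_j)R_j$ on $Y=\{0.2<t_j<0.75\}\times[0,\eps_0]$. This gives further contributions to $a_0$ and $B$, supported in the $j$-th region, with uniform bounds.

\emph{The reflection.} Let $\chi_3=\chi_3(|x|)$ vanish below $0.8$ and equal one above $0.9$, and let $R=\sum_j R_j$. For $|x|\ge0.8$ we set
\[
 a_+=(2-\chi_3)R,\qquad a_-=-\chi_3R,\qquad B_{++}=B_{--}=-\chi_3',\qquad B_{+-}=B_{-+}=\chi_3' .
\]
Both sides of \eqref{cm} for the index $\pm$ then equal $\mp2\chi_3'R$.

The five coupling matrices have disjoint supports, and on each support the amplitudes not involved vanish. We enlarge each to a $6\times6$ matrix in $\mathcal S$, with zeros in the new off-diagonal places, and add them. Then \eqref{cm} and (i)--(iii) hold. For (iv) take the central part of the first beam in $0.12<t_1<0.18$.
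\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We first treat the ball. Choose $h=h(\eps)$ with $1/h\in4\pi\mathbb N$ and $h\sim\eps^2/\log(1/\eps)$. The function
\[
 b^\eps=B_{00}+\sum_{j\ne k}B_{jk}e^{i(\varphi_j-\varphi_k)/h}
\]
is real and uniformly bounded, and its derivatives of order $k$ are $O(h^{-k})$. Fix $m>0$ with $2m+b^\eps\ge1$ for all small $\eps$, and $2m\ge1$.

Put $v^0=\sum_j a_je^{i\varphi_j/h}$, extended by zero to $M$. By (ii) and $e^{i/h}=e^{-i/h}$, it vanishes on $\partial M$ and near $\overline\Gamma$. Let $\mathcal L=\Delta+h^{-2}-ih^{-1}b^\eps$ and $\psi_{jkl}=\varphi_j-\varphi_k+\varphi_l$. From $|\nabla\varphi_j|=1$ and \eqref{cm} we get
\begin{equation}\label{err}
 \mathcal Lv^0=\sum_j(\Delta a_j)e^{i\varphi_j/h}-\frac ih\sum_{j\ne k,\ l\ne k}B_{jk}a_le^{i\psi_{jkl}/h}.
\end{equation}
To remove the second sum we note that
\[
 |\nabla\psi_{jkl}|^2-1=2(\nabla\varphi_k-\nabla\varphi_j)\cdot(\nabla\varphi_k-\nabla\varphi_l).
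\]
At $z=0$ the three gradients lie on the unit circle. By Thales' theorem the product vanishes only if $\nabla\varphi_k$ equals one of the other two, or if $\nabla\varphi_j=-\nabla\varphi_l$. For the triples in (iii) this can happen only on the four lines $\R\theta_i$.

Let $\chi_\eta(x')\in[0,1]$ be smooth, zero within distance $\eta$ of these lines, and one beyond distance $2\eta$. For fixed $\eta$ and small $\eps$, the denominators in
\[
 v=v^0-ih\,\chi_\eta\sum_{j\ne k,\ l\ne k}\frac{B_{jk}a_l}{|\nabla\psi_{jkl}|^2-1}\,e^{i\psi_{jkl}/h}
\]
are bounded away from zero on the supports of the terms, uniformly in $\eps$. The correction vanishes near $\partial M$. It cancels $\chi_\eta$ times the second sum in \eqref{err}, up to $O_\eta(1/\eps)$. All terms are supported in $|z|\le2\eps$, so
\[
 h\|\mathcal Lv\|\le\eps^{(d-2)/2}\big(ch\eps^{-2}+c\eta^{1/2}+c_\eta h\eps^{-1}\big).
\]
For small $\eps$ we also have $|v|\le c$ and, by (iv), $\|v\|\ge c'\eps^{(d-2)/2}$, with $c,c'$ independent of $\eta$. Take $\eta_k\to0$, and then $\eps_k\to0$ so fast that $3\eps_{k+1}<\eps_k^{3/2}$ and that the corresponding functions satisfy $h_k\|\mathcal L_kv_k\|=o(\|v_k\|)$.

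For $d=2$ put $b_k=2m+b^{\eps_k}$. For $d\ge3$ put
\[
 b=2m+\sum_k\omega_k(z)\,b^{\eps_k}.
\]
Here $0\le\omega_k\le1$ is supported in $\eps_k^{3/2}\le|z|\le3\eps_k$, equals one on $2\eps_k^{3/2}\le|z|\le2\eps_k$, and has derivatives of order $l$ bounded by $c_l\eps_k^{-3l/2}$. The supports are disjoint. So $b\ge1$ is bounded, constant near $\partial M$ and smooth for $z\ne0$. Interpolation between integer orders gives
\[
 \|\omega_kb^{\eps_k}\|_{W^{\alpha,p}}\le c\,h_k^{-\alpha}\eps_k^{(d-2)/p}\le c\,\eps_k^{(d-2)/p-2\alpha}\log^\alpha(1/\eps_k),
\]
which is summable if $\alpha p<(d-2)/2$. On $\supp v_k$ we have $b=2m+b^{\eps_k}$ except where $|z|<2\eps_k^{3/2}$. The norm of $v_k$ on that set is $O(\eps_k^{(d-2)/4})\|v_k\|$.

Let $s_k=-m+i/h_k$. For the damping $2m+b^{\eps_k}$ one has $Q(s_k)=-\mathcal L_k+O(1)$. Thus in every dimension $\|Q(s_k)v_k\|=o(|s_k|\|v_k\|)$, where $Q$ is formed with $b_k$ or $b$, respectively. The states $\bx_k=(v_k,s_kv_k)\in\mathbf D(A)$ therefore satisfy
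\[
 \|(s_k-A)\bx_k\|_X=o(\|\bx_k\|_X),\qquad C\bx_k=0,\qquad \mathrm{Re}\,s_k=-m .
\]
For $d\ge3$ this violates (HT). Exponential stability follows from $1\le b\in L^\infty$ by the standard energy argument. Furthermore, $e^{s_kt}v_k$ has zero output and solves \eqref{wave} with the source $e^{s_kt}Q(s_k)v_k$. We apply \eqref{hidden} to its difference with the solution starting at $\bx_k$, and obtain
\[
 \int_0^{t_0}\|CT(t)\bx_k\|^2dt=o(\|\bx_k\|_X^2)\qquad\text{for every } t_0 .
\]
This proves (a) and (b) for the ball.

In Example \ref{honey} only junctions are needed. Take $\theta_j=e_j$ for $j=1,2,3$. At the vertex $0$ use the junction $a_j(x',z)$, $B(x')$ from the proof of Lemma \ref{beams}. At the vertex $e_1$ use $a_j(e_1-x',z)$ and $-B(e_1-x')$, which also solve \eqref{cm}. Since $\phi$ is even, the beams of the two junctions coincide along the edges. For small $\delta$ and $\eps$ they join to a solution of \eqref{cm} supported in $M^\circ$. The factors $e^{i\varphi_j/h}$, $j=1,2,3$, are $\Lambda$-periodic because $e_j\cdot\Lambda\subset\frac32\mathbb Z$ and $1/h\in4\pi\mathbb N$. The phase $\varphi_0$ is needed only near each vertex. The denominators $|\nabla\psi_{jkl}|^2-1$ are now nonzero constants, and the argument above applies with $\chi_\eta=1$.
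\end{proof}

\section{Conclusions and remarks}

Under geometric control, bounded internal dissipation never destroys exact observability of \eqref{wave} in dimension two. From dimension three on it can, even with full boundary observation. For bounded dampings that are continuous at the boundary, the critical interior regularity is $\alpha p=(d-2)/2$. By duality, the same conclusions hold for exact controllability of $(A^*,C^*)$.

Three points are not settled here. For $d\ge3$ we do not treat the endpoint $\alpha p=(d-2)/2$. We do not know how far the continuity at $\partial M$ in Theorem \ref{thm1}(b) can be relaxed; whispering gallery modes occupy layers thinner than $h^{1/2}$, so the threshold may be different there. Finally, the observation time given by Proposition \ref{hautus} depends on the coefficients, and we do not claim that it equals the geometric control time.

\end{document}
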